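\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf Bodies Joined by Dynamic Interior Masses:\\
Unconditional Exponential Decay on Lipschitz Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown and \"Ozer showed that higher-order feedback at a mass joining two strings, together with a damper at the free end, gives exponential decay for all wave speeds and all positions of the mass. This paper proves the corresponding statement in every dimension $d\ge2$. A bounded Lipschitz domain is divided into finitely many Lipschitz bodies, each governed by an isotropic scalar wave equation with constant coefficients. Every interface carries mass and the higher-order feedback. The outer boundary is damped, except possibly on a part clamped to a support that is star-shaped with respect to a ball. The natural closed-loop energy then decays exponentially. No ordering of the wave speeds and no convexity or further smoothness of the interfaces is required, and junctions are allowed. For a single body, we obtain exponential stability under full boundary damping, and a frequency-uniform bound for the Helmholtz impedance problem, on every bounded Lipschitz domain. The proof rests on a formula that recovers the boundary term of the Rellich identity from the Neumann data at the scale of the wavelength. We also show that, if one body is an interior ball, no linear control law makes the mechanical energy decay uniformly exponentially.
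\end{abstract}

\begin{IEEEkeywords}
Transmission problems, Interior-mass dynamics, Higher-order interface feedback, Lipschitz domains, Exponential stability, Helmholtz equation
\end{IEEEkeywords}

\section{Introduction}

Many vibrating structures are assembled from parts joined along ribs, bonding layers or thin walls of non-negligible mass. At high frequency such a joint hardly moves. It reflects waves and screens part of the structure from the dampers. For two strings joined by a point mass, Brown and \"Ozer \cite{BO} remove this obstruction by feeding back the time derivative of the force on the mass. Their result is \emph{unconditional}: it holds for all wave speeds and all positions of the joint. In higher dimensions a joint also has a shape, and it can trap waves by total internal reflection. This paper shows that the design remains unconditional.

Let $d\ge2$. A Lipschitz domain is a connected open set that is locally the region above a Lipschitz graph. We make the following assumptions.
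\begin{itemize}
\item[(H1)] $\Omega\subset\R^d$ is a bounded Lipschitz domain, and $\Omega_1,\dots,\Omega_J$, $J\ge1$, are pairwise disjoint Lipschitz domains with $\overline\Omega=\bigcup_j\overline{\Omega_j}$. We write $S=\bigcup_{j=1}^J\partial\Omega_j$, and $\Sigma=S\cap\Omega$ is the union of the interfaces.
\item[(H2)] The clamped set $\Gamma_0$ is a closed, possibly empty, subset of $\partial\Omega\cap\partial\Omega_0$. Here the support $\Omega_0$ is a bounded domain, disjoint from $\Omega$ and star-shaped with respect to a ball centered at $x_0$. We put $\Gamma_1=\partial\Omega\setminus\Gamma_0$.
\item[(H3)] The densities $\rho_j$ and stiffnesses $\alpha_j$ are positive constants. The mass $m$ and the gains $b_0,b_1$ belong to $L^\infty(\Sigma)$, and $d_1\in L^\infty(\Gamma_1)$. The functions $m,b_0,d_1$ have positive lower bounds, and $b_1\ge0$.
\end{itemize}
If $\Gamma_0=\emptyset$, then (H2) is no restriction, since $\Omega_0$ can be a distant ball. Let $n_j$ be the outward normal of $\Omega_j$. The displacement $w$, with restrictions $w^j$ to $\Omega_j$, satisfies
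\begin{equation}\label{sys}
\left\{\begin{aligned}
&\rho_jw^j_{tt}-\alpha_j\Delta w^j=0&&\text{in }\Omega_j,\\
&w^j=z&&\text{on }\Sigma\cap\partial\Omega_j,\\
&mz_{tt}+F=g_1&&\text{on }\Sigma,\\
&\alpha_j\partial_{n_j}w^j=g_2&&\text{on }\Gamma_1\cap\partial\Omega_j,\\
&w=0&&\text{on }\Gamma_0,
\end{aligned}\right.
\end{equation}
where $F=\alpha_i\partial_{n_i}w^i+\alpha_j\partial_{n_j}w^j$ on $\partial\Omega_i\cap\partial\Omega_j$. We use the feedback laws and the auxiliary variable of \cite{BO}:
\begin{equation}\label{law}
g_1=-b_0F_t-b_1z_t,\qquad g_2=-d_1w_t,\qquad \eta:=b_0F+mz_t.
\end{equation}
The equation on $\Sigma$ becomes $\eta_t=-F-b_1z_t$.

\subsection{Literature on the Model and on Stability}

In one dimension, a boundary damper does not act uniformly across a point mass \cite{HZ,LiTa}. Higher-order feedback was used for a tip mass by Morg\"ul, Rao and Conrad \cite{MRC}, and for an interior mass in \cite{BO}. Further work on connected strings is reported in \cite{Issa}.

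For a single body in higher dimensions, the multiplier method gives exponential decay when the damped boundary satisfies a sign condition such as $(x-x_0)\cdot n\ge0$ \cite{Lag,KZ}. This condition disposes of the tangential gradient, which appears in the multiplier identity but not in the dissipation. For smooth boundaries it was removed by microlocal methods, by Lasiecka and Triggiani \cite{LT} and by Bardos, Lebeau and Rauch \cite{BLR}.

The same two regimes appear for the Helmholtz impedance problem
\begin{equation}\label{imp}
\Delta u+\lambda^2u=-f\ \text{ in }\Omega,\qquad \partial_nu-i\lambda u=g\ \text{ on }\partial\Omega.
\end{equation}
The frequency-uniform bound
\begin{equation}\label{impbound}
\|\nabla u\|_{L^2(\Omega)}+\lambda\|u\|_{L^2(\Omega)}\le C\big(\|f\|_{L^2(\Omega)}+\|g\|_{L^2(\partial\Omega)}\big)
\end{equation}
is known for domains that are star-shaped with respect to a ball \cite{Mel,CF} and for smooth domains \cite{BSW}. For a general Lipschitz domain, the best bound known to us is that of Spence \cite{Sp}, with $\lambda\|f\|+\lambda^{1/2}\|g\|$ on the right.

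For several bodies with uncontrolled interfaces, the stabilization theorems of \cite{LW,CV} require an ordering of the wave speeds and a geometric condition on the interfaces. Some restriction is necessary, since a slow convex inclusion traps waves \cite{PV}. A recent multiplier approach to observability with interfaces is given in \cite{EIMO}.

\subsection{Motivation and Main Results}

Under (H1)--(H3) alone, we prove that the energy \eqref{energy} of the system \eqref{sys}--\eqref{law} decays exponentially (Theorem~\ref{main}). The interfaces may meet each other and the outer boundary, and the gain $b_1$ may vanish. To our knowledge the result is new for smooth interfaces, and also for $J=1$ on a general Lipschitz domain. In particular, \eqref{impbound} holds for $\lambda\ge\lambda_0>0$ on every bounded Lipschitz domain (Corollary~\ref{cor}).

The mechanism is as follows. A time-harmonic wave that dissipates nothing has $z=0$ and $F=0$. The functions $\alpha_jw^j$ then have opposite Neumann data on the two sides of each interface. The interface terms of their Rellich identities therefore cancel, whatever the wave speeds are.

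The difficulty is to treat waves that dissipate little. Their Neumann data match only weakly, while the Rellich terms are quadratic. Lemma~\ref{key}, the main new step, shows that these terms are nevertheless determined by the Neumann data at the scale of the wavelength. Lemma~\ref{cancel} then recovers the cancellation. No estimate of the tangential gradient of the solution is needed.

Section~\ref{well} treats well-posedness and Section~\ref{stab} proves stability. Section~\ref{role} shows that, in general, neither the gain $b_0$ nor the use of $\eta$ in the energy can be dispensed with.

\section{Well-Posedness}\label{well}

We write $\|\cdot\|_X$ for the $L^2$ norm on $X$, with surface measure $dS$ on hypersurfaces, and omit $X$ when it is clear. Let $\rho=\rho_j$ and $\alpha=\alpha_j$ on $\Omega_j$. As in \cite{BO}, the energy is
\begin{equation}\label{energy}
E(t)=\frac12\int_\Omega\big(\rho|w_t|^2+\alpha|\nabla w|^2\big)dx+\frac12\int_\Sigma\frac{|\eta|^2}{m+b_0b_1}\,dS.
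\end{equation}
Put
\[
V=\{v\in H^1(\Omega):v=0\text{ a.e. on }\Gamma_0\},\qquad a(w,\varphi)=\int_\Omega\alpha\nabla w\cdot\nabla\bar\varphi .
\]
Let $\dot V$ be $V$ modulo the constants it contains, with inner product $a$. Each class has a \emph{normalized} representative, for which $\|w\|_{H^1}\le C\|\nabla w\|$. The state space is $\HH=\dot V\times L^2(\Omega)\times L^2(\Sigma)$, normed so that $\|(w,w_t,\eta)\|_\HH^2=2E$.

For $U=(w,v,\eta)\in\HH$ with $v\in V$, let $F=(\eta-mv)/b_0$ on $\Sigma$. Define $q_U\in L^2(S)$ to be $F$ on $\Sigma$, $-d_1v$ on $\Gamma_1$, and $0$ on $\Gamma_0$. We say that $U\in\mathcal D(\A)$ if some $\zeta\in L^2(\Omega)$ satisfies
\begin{equation}\label{dom}
\int_\Omega\rho\zeta\bar\varphi+a(w,\varphi)=\int_Sq_U\bar\varphi\qquad\text{for all }\varphi\in V,
\end{equation}
and we then set $\A U=(v,\zeta,-F-b_1v)$. The system \eqref{sys}--\eqref{law} is understood as $U_t=\A U$.

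\begin{lemma}\label{diss}
For $U\in\mathcal D(\A)$,
\[
\re\langle\A U,U\rangle_\HH=-\int_\Sigma\frac{b_0|F|^2+mb_1|v|^2}{m+b_0b_1}-\int_{\Gamma_1}d_1|v|^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{dom} with $\varphi=v$, the first two components contribute $\re\int_\Sigma F\bar v-\int_{\Gamma_1}d_1|v|^2$. For the third, use
\[
\re\big[(F+b_1v)\bar\eta\big]=b_0|F|^2+mb_1|v|^2+(m+b_0b_1)\re(F\bar v).\qedhere
\]
\end{proof}

\begin{theorem}
Under (H1)--(H3), $\A$ generates a $C_0$-semigroup of contractions on $\HH$.
\end{theorem}
\begin{proof}
The equation $(I-\A)U=(f_1,f_2,f_3)$ amounts to $w=v+f_1$, $F=(f_3-(m+b_1)v)/(1+b_0)$, and
\[
\int_\Omega\rho v\bar\varphi+a(v,\varphi)+\int_\Sigma\frac{m+b_1}{1+b_0}v\bar\varphi+\int_{\Gamma_1}d_1v\bar\varphi
=\int_\Omega\rho f_2\bar\varphi-a(f_1,\varphi)+\int_\Sigma\frac{f_3\bar\varphi}{1+b_0}
\]
for all $\varphi\in V$. The Lax--Milgram theorem gives a solution $v\in V$. The claim follows from Lemma~\ref{diss} and the Lumer--Phillips theorem.
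\end{proof}

\section{Exponential Stability Results}\label{stab}

An \emph{$L$-epigraph} is a set that has the form $D=\{y_d>\gamma(y')\}$ in some orthonormal frame, with $\gamma:\R^{d-1}\to\R$ $L$-Lipschitz. Its \emph{cone} is $\CC=\{e:e_d>L|e'|\}$. For $e\in\CC$ we have $n\cdot e<0$ a.e.\ on $\partial D$, and $y-te\notin\overline D$ for $y\in\partial D$ and $t>0$. The trace inequality $\|\psi\|_{\partial D}\le C_L\|\psi\|_{H^1(\R^d)}$ gives
\begin{equation}\label{trace}
\|N\,dS\|_{H^{-1}(\R^d)}\le C_L\|N\|_{\partial D}.
\end{equation}
Near each $x_*\in\partial\Omega_0$, the support $\Omega_0$ coincides with a Lipschitz epigraph whose vertical direction is $x_0-x_*$. In particular, $(x-x_0)\cdot n_0\ge0$ a.e.\ on $\partial\Omega_0$.

We use three classical facts. Distributional pairings $\langle\cdot,\cdot\rangle$ are bilinear.

\smallskip
\noindent\textbf{(F1)} If finitely many Lipschitz open sets are pairwise disjoint, then almost every boundary point lies on at most two of the boundaries, and where it lies on two the normals are opposite. Indeed, by Rademacher's theorem the sets have tangent half-spaces almost everywhere, and these are disjoint.

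\smallskip
\noindent\textbf{(F2)} (Rellich--Ne\v cas; see \cite[Ch.~5]{Nec} and \cite{CD}.) Let $D$ be a bounded Lipschitz domain, and let $Z\in H^1(D)$ satisfy $\Delta Z\in L^2(D)$ and $Z|_{\partial D}\in H^1(\partial D)$. Then $\partial_nZ\in L^2(\partial D)$. For $h,k>0$ and every smooth real vector field $X$,
\begin{equation}\label{rellich}
\int_{\partial D}TX\cdot n=\int_DT:\nabla X+2\re\int_D(h^2\Delta Z+k^2Z)\,X\cdot\nabla\bar Z,
\end{equation}
where $T=2\re(h\nabla Z\otimes h\nabla\bar Z)+(k^2|Z|^2-|h\nabla Z|^2)I$. If $Z\in H^1_0(D)$, then $TX\cdot n=|h\partial_nZ|^2X\cdot n$.

\smallskip
\noindent\textbf{(F3)} (Jump relation \cite{CMM,Ver}.) Let $\mathcal E$ be the radial fundamental solution, $\Delta\mathcal E=\delta_0$. Let $D$ be an $L$-epigraph and $G=-N\,dS$, with $N\in L^2(\partial D)$ compactly supported. Then $\mathcal E*G$ and its gradient have nontangential limits a.e.\ from both sides. Those of $\mathcal E*G$ equal its value on $\partial D$. For the gradient, the limit from $D$ minus the limit from the other side is $Nn$. The nontangential maximal functions of the gradient have $L^2$ norm at most $C\|N\|$, with $C$ depending only on $d$, $L$ and the aperture.

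\subsection{Removing Small Dirichlet Data}

The first lemma is a frequency-domain form of the transposition argument of \cite{LLT}.

\begin{lemma}\label{lift}
Let $D$ be a bounded Lipschitz domain, $k>0$ and $0<h\le h_0$. For $\varphi\in C^\infty(\R^d)$ put $[\varphi]=\|\varphi\|_{\partial D}+\|h\nabla\varphi\|_{\partial D}$. The following hold with $C$ independent of $h$.
\begin{itemize}
\item[(a)] If $Z\in H^1(D)$, $(h^2\Delta+k^2+ih)Z=hg$ with $g\in L^2(D)$, and $Z=\varphi$ on $\partial D$, then $\|h\partial_nZ\|_{\partial D}\le C(\|g\|+[\varphi])$.
\item[(b)] If $W\in H^1(D)$ and $(h^2\Delta+k^2+ih)W=0$, then
\[
\|W\|_D\le C\|W\|_{\partial D},\qquad|\langle h\partial_nW,\varphi\rangle|\le C\|W\|_{\partial D}\,[\varphi].
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $N=h\partial_nZ$ and $M=\|g\|+[\varphi]$. Multiplying the equation by $\bar Z$ gives
\[
-\|h\nabla Z\|^2+(k^2+ih)\|Z\|^2=h\int_Dg\bar Z-h\int_{\partial D}N\bar\varphi .
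\]
The imaginary part, and then the real part, yield $\|Z\|^2+\|h\nabla Z\|^2\le C(M^2+M\|N\|)$. Apply \eqref{rellich} with a smooth field satisfying $X\cdot n\ge1$ a.e. The tangential gradient of $Z$ is that of $\varphi$, so $\|N\|^2\le C(M^2+M\|N\|)$.

(b) The problem in (a) is solvable for all $g$ and $\varphi$, because $k^2+ih$ is not real. Green's formula gives
\[
\langle h\partial_nW,\varphi\rangle+\int_DWg=\int_{\partial D}W\,h\partial_nZ .
\]
Use (a), first with $\varphi=0$ and $g=\bar W$, and then with $g=0$.
\end{proof}

\subsection{The Rellich Term at the Scale of the Wavelength}

Let $K$ be the product of $\mathcal E$ and a real radial function in $C_c^\infty(B(0,1))$ that equals $1$ near $0$. For $\ell\in\R^d$ write $\delta_\ell^2\psi=\psi(\cdot+\ell)+\psi(\cdot-\ell)-2\psi$. For $G$ as in (F3), define
\begin{equation}\label{Q}
Q_\ell(G)=\int\delta^2_\ell(K*G)\,d\bar G=2\int_{\R^d}\big(\cos(\ell\cdot\xi)-1\big)\kappa(\xi)|\hat G(\xi)|^2d\xi .
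\end{equation}
Here the Fourier transform is unitary and $\kappa$ is the multiplier of convolution with $K$. Since $\Delta K-\delta_0\in C_c^\infty$, the function $\kappa$ is bounded and $\kappa+|\xi|^{-2}$ decays rapidly at infinity.

The next lemma will be applied after rescaling by the wavelength. There $\|Z\|$ is large and $\|f\|$ is small, and only their product is bounded.

\begin{lemma}\label{key}
Let $D$ be an $L$-epigraph with cone $\CC$, and let $k>0$. Let $Z\in H_0^1(D)$ have bounded support and satisfy $(\Delta+k^2)Z=f\in L^2(D)$. Put $N=\partial_nZ$ and $G=-N\,dS$. Then, for unit vectors $e\in\CC$ and $0<s\le1$,
\[
\Big|Q_{se}(G)+s\int_{\partial D}|N|^2\,n\cdot e\,dS\Big|
\le Cs^2\big(\|N\|^2+\|f\|\|Z\|\big)+C\|f\|\big(\|N\|+\|f\|\big),
\]
where $C$ depends only on $d$, $L$, $k$ and $K$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ denote any quantity bounded by the right-hand side. Extend $Z$ and $f$ by zero, so that $(\Delta+k^2)Z=f+G$ in $\R^d$. Consider the even function
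\[
\Theta(t)=\int_{\R^d}\cos(te\cdot\xi)\,(k^2-|\xi|^2)|\hat Z|^2d\xi=\re\big\langle f+G,\bar Z(\cdot-|t|e)\big\rangle .
\]
The translate $Z(\cdot-|t|e)$ has zero trace on $\partial D$, so $G$ does not contribute. Hence, for all $t\in\R$,
\begin{equation}\label{theta}
\Theta(t)=\re\int f\,\bar Z(\cdot-|t|e),\qquad|\Theta(t)|\le\|f\|\|Z\| .
\end{equation}
We compute $\Theta(s)-\Theta(0)$ in two ways.

Choose $\beta\in C_c^\infty(\R^d)$ with $0\le\beta\le1$ and $\beta=1$ for $|\xi|\le k+1$. Put $P=(1-\beta)/(k^2-|\xi|^2)$. Then $(1-\beta)\hat Z=P(\hat f+\hat G)$. By \eqref{trace}, this part of $Z$ has $H^1$ norm at most $C(\|f\|+\|N\|)$. Taylor's formula for the part $\beta\hat Z$ now gives
\[
\|Z(\cdot-se)-Z+s\,e\cdot\nabla Z\|\le Cs^2\|Z\|+C(\|f\|+\|N\|).
\]
By \eqref{theta}, and by \eqref{rellich} with $h=1$ and $X=e$,
\begin{equation}\label{first}
2\big(\Theta(s)-\Theta(0)\big)=-2s\re\int f\,e\cdot\nabla\bar Z+\mathcal R=-s\int_{\partial D}|N|^2n\cdot e+\mathcal R .
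\end{equation}

Next, write $\Theta=\Theta_1+\Theta_2$, where
\[
\Theta_1(t)=\int\cos(te\cdot\xi)\,\beta\,(k^2-|\xi|^2)|\hat Z|^2d\xi,\qquad
\Theta_2(t)=\int\cos(te\cdot\xi)\,P\,|\hat f+\hat G|^2d\xi .
\]
By \eqref{trace}, $|\Theta_2|\le C(\|f\|+\|N\|)^2$. Together with \eqref{theta}, this bounds $\Theta_1$ on the whole real line:
\[
\sup_\R|\Theta_1|\le\|f\|\|Z\|+C(\|f\|+\|N\|)^2 .
\]
The spectrum of $\Theta_1$ lies in a fixed bounded interval, so Bernstein's inequality gives $\sup|\Theta_1''|\le C\sup|\Theta_1|$. As $\Theta_1$ is even, $\Theta_1(s)-\Theta_1(0)=\mathcal R$.

In $\Theta_2$, replacing $|\hat f+\hat G|^2$ by $|\hat G|^2$ costs at most $C\|f\|(\|N\|+\|f\|)$. Moreover $|P-\kappa|\le C(1+|\xi|)^{-4}$, so
\[
\int\big(1-\cos(se\cdot\xi)\big)|P-\kappa|\,|\hat G|^2d\xi\le Cs^2\|G\|_{H^{-1}}^2\le Cs^2\|N\|^2 .
\]
Thus $2(\Theta(s)-\Theta(0))=Q_{se}(G)+\mathcal R$. Comparison with \eqref{first} completes the proof.
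\end{proof}

\subsection{Cancellation at Interfaces and Junctions}

At a junction, the bodies are graphs in different directions, and their forms $Q_{se}$ cannot be compared directly. We pass to an average of blow-up limits, in each of which the Neumann data match exactly. This averaging device is a variant of the Young measures on micropatterns of Alberti and M\"uller \cite{AM}.

\begin{lemma}\label{cancel}
Let $I\subset\{1,\dots,J\}$, and let $D_j$, $j\in I$, be $L$-epigraphs with cones $\CC_j$. Let $D_0$ be either empty or an $L$-epigraph with cone $\CC_0$. Suppose that all these sets are pairwise disjoint within a ball $B(x_*,2r)$. Along a sequence $h\to0$, let $G_j^h=-N_j^h\,dS$ be carried by $h^{-1}(\partial D_j\cap B(x_*,r))$, with $N_j^h$ bounded in $L^2$. Assume that
\begin{equation}\label{weak}
\Big|\sum_{j\in I}\langle G_j^h,\psi\rangle\Big|\le\varepsilon_h\|\psi\|_{H^2(\R^d)},\qquad\varepsilon_h\to0,
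\end{equation}
for all $\psi\in C_c^\infty(\R^d)$ that vanish on $h^{-1}\partial D_0$. Then there are a subsequence and vectors $p_j\in\R^d$ with the following properties.
\begin{itemize}
\item[(a)] $\displaystyle\lim_{s\downarrow0}\lim_{h\to0}s^{-1}Q_{se}(G_j^h)=-p_j\cdot e$ for every unit vector $e\in\CC_j$.
\item[(b)] If $D_0=\emptyset$, then $\sum_jp_j=0$. Otherwise $\sum_jp_j\cdot e\ge0$ for every $e\in\CC_0$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: A compact space of configurations.}
Let $B=B(0,4)\subset\R^d$, and let $B'$ be the closed ball of radius $4$ in $\R^{d-1}$. A configuration consists of
\begin{itemize}
\item $L$-Lipschitz functions $\gamma_j:B'\to[-5,5]$, $j\in I\cup\{0\}$, whose open epigraphs $\tilde D_j$, each taken in the frame of $D_j$, are pairwise disjoint within $B$;
\item densities $\theta_j\in L^2(B')$, $j\in I$, with $\|\theta_j\|^2\le\sqrt{1+L^2}$.
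\end{itemize}
If $D_0=\emptyset$, we require $\gamma_0\equiv5$. Let $\tilde G_j=-\tilde N_j\,dS$ be the image of $\theta_j\,dy'$ on the graph of $\gamma_j$, and let $\tilde n_j$ be the outward normal of $\tilde D_j$. With the uniform topology for the $\gamma_j$ and the weak topology for the $\theta_j$, the configurations form a compact metrizable space $\X$. The measures $\tilde G_j$ depend weakly continuously on the configuration.

Fix $\phi\in C_c^\infty(B(0,1))$ with $\phi\ge0$ and $\int\phi=1$. For $|\ell|\le1$ define a function on $\X$ by
\[
R_{j,\ell}=\int\phi\;\delta_\ell^2(K*\tilde G_j)\,d\overline{\tilde G_j}.
\]
This function is continuous. To see this, split $K$ into a continuous kernel and a part supported in $B(0,\epsilon)$ and dominated by $|K|$. The first gives a continuous function on $\X$. The modulus of the second has integral $O(\epsilon\log(1/\epsilon))$ over any $L$-Lipschitz graph. By Schur's test, its contribution tends to zero uniformly on $\X$ as $\epsilon\to0$.

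\emph{Step 2: Averaging.}
For $x\in\R^d$ let $\omega_h(x)=\sum_j\int_{x+B}|N_j^h|^2dS$. The integrals $\int\omega_h\,dx$ are bounded. If $h$ is small and $\omega_h(x)>0$, then $x+B\subset h^{-1}B(x_*,2r)$. We then obtain a configuration $c_h(x)$ from the sets $h^{-1}D_j-x$, with their graph functions truncated at $\pm5$, and the densities
\[
\tilde N_j=\omega_h(x)^{-1/2}N_j^h(x+\cdot)\mathbf 1_B .
\]
The truncation changes nothing inside $B$. Let $\Pi_h$ be the image of the measure $\omega_h\,dx$ under $c_h$. Along a subsequence, $\Pi_h$ converges weakly to a finite positive measure $\Pi$ on $\X$.

The function $R_{j,\ell}$ is quadratic in $\tilde G_j$ and involves only its restriction to $B(0,3)$. Inserting $1=\int\phi(y-x)\,dx$ in \eqref{Q} therefore gives
\begin{equation}\label{avg}
Q_\ell(G_j^h)=\int_\X R_{j,\ell}\,d\Pi_h\longrightarrow\int_\X R_{j,\ell}\,d\Pi .
\end{equation}

\emph{Step 3: Proof of (a).}
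Fix a unit vector $e\in\CC_j$. Since $K-\mathcal E$ is smooth, (F3) shows that
\[
s^{-1}\delta^2_{se}(K*\tilde G_j)\longrightarrow\tilde N_j\,\tilde n_j\cdot e\qquad(s\downarrow0)
\]
a.e.\ on the graph, with a majorant whose $L^2$ norm is bounded uniformly on $\X$. Hence $s^{-1}R_{j,se}$ is uniformly bounded, and it converges at every point of $\X$ to $-\int\phi|\tilde N_j|^2\tilde n_j\cdot e\,dS$. By \eqref{avg} and dominated convergence, (a) holds with
\[
p_j=\int_\X\Big(\int\phi\,|\tilde N_j|^2\tilde n_j\,dS\Big)d\Pi .
\]

\emph{Step 4: Proof of (b).}
Let $\psi\in C_c^\infty(B)$. The configurations for which $\partial\tilde D_0$ misses $\operatorname{supp}\psi$ form an open set $\mathcal U\subset\X$. With $Y_h=c_h^{-1}(\mathcal U)$, a bounded set, we have
\begin{equation}\label{match}
\int_{\mathcal U}\Big|\sum_j\langle\tilde G_j,\psi\rangle\Big|^2d\Pi_h=\int_{Y_h}\Big|\sum_j\langle G_j^h,\psi(\cdot-x)\rangle\Big|^2dx .
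\end{equation}
For $g\in L^2(Y_h)$, the function $\psi*g$ belongs to $C_c^\infty$, vanishes on $h^{-1}\partial D_0$, and has $H^2$ norm at most $C_\psi\|g\|$. By \eqref{weak} and duality, \eqref{match} is at most $C_\psi^2\varepsilon_h^2$. The integrand on the left, extended by zero outside $\mathcal U$, is lower semicontinuous. Its integral with respect to $\Pi$ is therefore zero.

Let $\psi$ run through a countable family that contains a uniformly dense subset of $C_c(B_1)$ for each rational ball $B_1\subset B$. We conclude that, for $\Pi$-almost every configuration,
\[
\sum_{j\in I}\tilde G_j=0\quad\text{in }B\setminus\partial\tilde D_0 .
\]
Fix such a configuration and apply (F1). At almost every boundary point in $B\setminus\partial\tilde D_0$ there are two possibilities. Either only one boundary is present and its density vanishes, or two are present and $\tilde N_i=-\tilde N_j$, $\tilde n_i=-\tilde n_j$. In both cases $\sum_j|\tilde N_j|^2\tilde n_j=0$. Almost everywhere on $B\cap\partial\tilde D_0$, this sum is a nonnegative multiple of $-\tilde n_0$, and $-\tilde n_0\cdot e>0$ for $e\in\CC_0$. Integration proves (b).
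\end{proof}

\subsection{The Frequency Estimate and Exponential Decay}

\begin{theorem}\label{freq}
Assume (H1)--(H3) and let $\lambda_0>0$. There is a constant $C$ with the following property. If $\lambda\ge\lambda_0$, $f\in L^2(\Omega)$, $q\in L^2(S)$, and $u\in V$ satisfies
\begin{equation}\label{helm}
a(u,\varphi)-\lambda^2\int_\Omega\rho u\bar\varphi=\lambda\int_\Omega f\bar\varphi+\lambda\int_Sq\bar\varphi\qquad\text{for all }\varphi\in V,
\end{equation}
then $\|u\|_\Omega\le C\big(\|f\|_\Omega+\|q\|_S+\|u\|_S\big)$.
\end{theorem}
\begin{proof}
Otherwise there is a sequence of solutions with $\|u\|_\Omega=1$ and $\|f\|+\|q\|_S+\|u\|_S\to0$. We suppress its index, put $h=1/\lambda$, and assume that $h\to h_*\ge0$.

\emph{Step 1: Reduction to zero Dirichlet data.}
Let $u_j=\alpha_ju|_{\Omega_j}$ and $k_j^2=\rho_j/\alpha_j$. By \eqref{helm},
\[
(h^2\Delta+k_j^2)u_j=-hf\ \text{ in }\Omega_j,\qquad\sum_j\langle h\partial_{n_j}u_j,\varphi\rangle=\int_Sq\varphi
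\]
for smooth $\varphi$ vanishing on $\Gamma_0$. Let $W_j\in H^1(\Omega_j)$ solve $(h^2\Delta+k_j^2+ih)W_j=0$, with $W_j=u_j$ on $\partial\Omega_j$. Put
\[
\tilde u_j=u_j-W_j\in H_0^1(\Omega_j),\qquad N_j=h\partial_{n_j}\tilde u_j .
\]
By Lemma~\ref{lift}(b), $\|W_j\|\to0$. Hence
\[
(h^2\Delta+k_j^2)\tilde u_j=hf_j,\qquad f_j:=iW_j-f\to0\ \text{ in }L^2(\Omega_j),
\]
and $\|h\nabla\tilde u_j\|^2=k_j^2\|\tilde u_j\|^2+o(1)$. By Lemma~\ref{lift}(a), $N_j$ is bounded in $L^2(\partial\Omega_j)$. By Lemma~\ref{lift}(b) again,
\begin{equation}\label{weak0}
\Big|\sum_j\int_{\partial\Omega_j}N_j\varphi\Big|\le o(1)\big(\|\varphi\|_S+\|h\nabla\varphi\|_S\big),
\end{equation}
uniformly over smooth $\varphi$ vanishing on $\Gamma_0$.

Along a subsequence, the vector measures $\sum_j|N_j|^2n_j\,dS$ converge weakly to a vector measure $\mu$ on $S$. Identity \eqref{rellich} with $X=x-x_0$ gives
\begin{equation}\label{virial}
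\int_S(x-x_0)\cdot d\mu=\lim\,2\sum_jk_j^2\|\tilde u_j\|^2>0 .
\end{equation}
We reach a contradiction by proving that the measure $(x-x_0)\cdot\mu$ is nonpositive.

\emph{Step 2: The case $h_*>0$.}
Along a subsequence, $\tilde u_j$ converges in $L^2$, and so does $\Delta\tilde u_j$. Lemma~\ref{lift}(a), applied to differences with $h=h_*$, shows that $N_j$ converges in $L^2$ to some $N_j^*$. By \eqref{weak0}, $\sum_jN_j^*\,dS$ vanishes outside $\Gamma_0$. By (F1), $\mu=\sum_j|N_j^*|^2n_j\,dS$ vanishes outside $\Gamma_0$, and on $\Gamma_0$ its density is a nonnegative multiple of $-n_0$. Thus $(x-x_0)\cdot\mu\le0$.

\emph{Step 3: The case $h_*=0$.}
Fix $x_*\in S$ and let $I=\{j\ge1:x_*\in\partial\Omega_j\}$. Choose $r$ and $L$ so that, within $B(x_*,2r)$, each $\Omega_j$ with $j\in I$ coincides with an $L$-epigraph $D_j$, the other bodies are absent, and $\Omega_0$ coincides with a set $D_0$ as in Lemma~\ref{cancel}. If $x_*\notin\partial\Omega_0$, we take $D_0=\emptyset$. If $x_*\in\partial\Omega_0$, we take $x_0-x_*$ as the vertical direction of $D_0$ and decrease $r$ so that
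\begin{equation}\label{cone}
x_0-x\in\CC_0\qquad\text{for all }x\in B(x_*,r).
\end{equation}

For real $\chi\in C_c^\infty(B(x_*,r))$ and $j\in I$, define on $h^{-1}D_j$
\[
Z_j^h(y)=h^{\frac{d-1}2}(\chi\tilde u_j)(hy).
\]
Its Neumann trace is $N_j^h(y)=h^{\frac{d-1}2}(\chi N_j)(hy)$, and
\[
f_j^h(y):=(\Delta+k_j^2)Z_j^h(y)=h^{\frac{d+1}2}\big(\chi f_j+2\nabla\chi\cdot h\nabla\tilde u_j+h\tilde u_j\Delta\chi\big)(hy).
\]
Consequently,
\[
\|N_j^h\|\le C,\qquad\|Z_j^h\|\le Ch^{-1/2},\qquad\|f_j^h\|\le Ch^{1/2}.
\]
Put $G_j^h=-N_j^h\,dS$. For unit vectors $e\in\CC_j$ and $0<s\le1$, Lemma~\ref{key} gives
\begin{equation}\label{use}
\limsup_{h\to0}\Big|s^{-1}Q_{se}(G_j^h)+\int_{\partial\Omega_j}\chi^2|N_j|^2\,n_j\cdot e\Big|\le Cs .
\end{equation}

To check \eqref{weak}, let $\psi\in C_c^\infty$ vanish on $h^{-1}\partial D_0$, and put $\varphi(x)=h^{-\frac{d-1}2}\chi(x)\psi(x/h)$. Then $\varphi$ vanishes on $\Gamma_0$, and $\langle G_j^h,\psi\rangle=-\int N_j\varphi$. The trace inequality on the graphs $h^{-1}\partial D_j$ gives $\|\varphi\|_S+\|h\nabla\varphi\|_S\le C\|\psi\|_{H^2}$. So \eqref{weak} follows from \eqref{weak0}.

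Let $p_j$ be the vectors of Lemma~\ref{cancel}. Letting $s\downarrow0$ in \eqref{use}, we find that $\int\chi^2|N_j|^2n_j\cdot e\to p_j\cdot e$ along the subsequence, for all $e\in\CC_j$. This cone is open, so $\int\chi^2|N_j|^2n_j\to p_j$. Therefore
\[
\int\chi^2d\mu=\sum_{j\in I}p_j .
\]
Now apply Lemma~\ref{cancel}(b), and recall that $\chi$ is arbitrary. If $x_*\notin\partial\Omega_0$, then $\mu=0$ in $B(x_*,r)$. Otherwise $e\cdot\mu\ge0$ in $B(x_*,r)$ for every $e\in\CC_0$. Taking a countable dense set of such $e$, we see that $d\mu/d|\mu|$ lies in the dual cone of $\CC_0$ at $|\mu|$-almost every point of this ball. By \eqref{cone}, $(x-x_0)\cdot\mu\le0$ there. Since $x_*\in S$ was arbitrary, this contradicts \eqref{virial}.
\end{proof}

\begin{theorem}\label{main}
Under (H1)--(H3), there are constants $M,\sigma>0$, depending on the geometry and the coefficients, such that every solution of \eqref{sys}--\eqref{law} with initial state in $\HH$ satisfies
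\[
E(t)\le Me^{-\sigma t}E(0),\qquad t\ge0 .
\]
\end{theorem}
\begin{proof}
It suffices to prove
\begin{equation}\label{res}
\|U\|_\HH\le C\|(i\lambda-\A)U\|_\HH\qquad\text{for all }\lambda\in\R,\ U\in\mathcal D(\A).
\end{equation}
Indeed, a spectral point on $i\R$ would lie on the boundary of the spectrum and so be an approximate eigenvalue. Thus \eqref{res} gives a bounded resolvent on $i\R$, which for a contraction semigroup on a Hilbert space implies exponential stability \cite{Pr,Hu}. By conjugation we may take $\lambda\ge0$.

Write $(i\lambda-\A)U=\Phi=(f_1,f_2,f_3)$, with $f_1$ normalized, and put $\varepsilon=\|\Phi\|+(\|U\|\|\Phi\|)^{1/2}$. It is enough to show that $\|U\|\le C\varepsilon$. Lemma~\ref{diss} gives
\begin{equation}\label{small}
\|F\|_\Sigma+\|v\|_{\Gamma_1}+\|q_U\|_S\le C\varepsilon .
\end{equation}
The last two components of the resolvent equation read
\begin{gather}
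a(w,\varphi)+i\lambda\int_\Omega\rho v\bar\varphi=\int_\Omega\rho f_2\bar\varphi+\int_Sq_U\bar\varphi\qquad(\varphi\in V),\label{r2}\\
(1+i\lambda b_0)F+(b_1+i\lambda m)v=f_3\quad\text{on }\Sigma.\label{r3}
\end{gather}

Suppose first that $\lambda=0$, so that $\|\nabla v\|\le C\varepsilon$. The set $\Gamma_1$ has positive measure, because $\int_{\partial\Omega}(x-x_0)\cdot n=d|\Omega|$ and the integrand is nonpositive a.e.\ on $\Gamma_0$. Hence \eqref{small} and Poincar\'e's inequality give $\|v\|_{H^1}\le C\varepsilon$, and then $\|\eta\|\le C\varepsilon$. Taking the normalized $w$ as test function in \eqref{r2} gives $\|\nabla w\|\le C\varepsilon$. This proves \eqref{res} at $\lambda=0$. By the triangle inequality it holds on some interval $[0,\lambda_0]$ with $\lambda_0>0$.

Now let $\lambda\ge\lambda_0$. By \eqref{small} and \eqref{r3}, $\|v\|_S\le C\varepsilon$. Choose the representative $w=(v+f_1)/(i\lambda)$. Let $v_0\in V$ solve
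\[
a(v_0,\varphi)+\lambda^2\int_\Omega\rho v_0\bar\varphi=a(f_1,\varphi)\qquad(\varphi\in V),
\]
so that $\|\nabla v_0\|+\lambda\|v_0\|\le C\varepsilon$. Multiplying \eqref{r2} by $i\lambda$ shows that $u=v+v_0$ satisfies \eqref{helm} with
\[
f=\rho(if_2-2\lambda v_0),\qquad q=iq_U .
\]
Theorem~\ref{freq} gives $\|v\|_\Omega\le C\varepsilon$. It follows that $\lambda\|w\|_\Omega+\lambda\|w\|_S\le C\varepsilon$, and \eqref{r2} with $\varphi=w$ gives $\|\nabla w\|\le C\varepsilon$. Finally, $\|\eta\|=\|b_0F+mv\|_\Sigma\le C\varepsilon$.
\end{proof}

\begin{corollary}\label{cor}
Let $\Omega\subset\R^d$, $d\ge2$, be any bounded Lipschitz domain.
\begin{itemize}
\item[(a)] The energy of $w_{tt}=\Delta w$, with $\partial_nw=-w_t$ on $\partial\Omega$, decays uniformly exponentially.
\item[(b)] For each $\lambda_0>0$ there is a constant $C$ such that every solution $u\in H^1(\Omega)$ of \eqref{imp} with $\lambda\ge\lambda_0$ satisfies \eqref{impbound}.
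\end{itemize}
\end{corollary}
\begin{proof}
Take $J=1$, $\rho=\alpha=1$ and $\Gamma_0=\emptyset$. Part (a) is Theorem~\ref{main}. For (b), Green's formula gives
\[
\|\nabla u\|^2-\lambda^2\|u\|^2-i\lambda\|u\|_{\partial\Omega}^2=\int_\Omega f\bar u+\int_{\partial\Omega}g\bar u .
\]
The imaginary part yields $\|\lambda u\|_{\partial\Omega}^2\le2\|f\|\|\lambda u\|_\Omega+\|g\|^2$. Theorem~\ref{freq}, applied to $\lambda u$ with $q=g+i\lambda u$, then gives $\|\lambda u\|_\Omega\le C(\|f\|+\|g\|)$. The real part bounds $\|\nabla u\|$.
\end{proof}

\section{The Role of the Higher-Order Feedback}\label{role}

The energy \eqref{energy} differs on the interfaces from the mechanical energy
\[
E_{\rm mech}(t)=\frac12\int_\Omega\big(\rho|w_t|^2+\alpha|\nabla w|^2\big)dx+\frac12\int_\Sigma m|z_t|^2dS .
\]
The two coincide when $b_0=0$. We show that Theorem~\ref{main} has no counterpart for $E_{\rm mech}$.

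By a \emph{linear control law} we mean any linear map that assigns to each initial state $(w,w_t,z_t)(0)\in V\times L^2(\Omega)\times L^2(\Sigma)$ a solution of \eqref{sys}, for some inputs $g_1,g_2$, whose state is continuous in time in this space. The law may be dynamic, nonlocal or time-dependent.

\begin{theorem}\label{nogo}
Suppose that $\Omega_1$ is a ball with $\overline{\Omega_1}\subset\Omega$. Then there are no linear control law and constants $M,\sigma>0$ such that $E_{\rm mech}(t)\le Me^{-\sigma t}E_{\rm mech}(0)$ for all initial states and all $t\ge0$.
\end{theorem}
\begin{proof}
Suppose that such a law exists. After rescaling, $\rho_1=\alpha_1=1$. Let $\varphi_l$ be the real, normalized, radial Dirichlet eigenfunctions of $\Omega_1$, with eigenvalues $\lambda_l^2$, extended by zero. On $\partial\Omega_1$ we have $\partial_{n_1}\varphi_l=\lambda_l\nu_l$, and the constants $\nu_l$ are bounded by \eqref{rellich}. Let $w_l$ be the solution with initial state $(0,\varphi_l,0)$, and put
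\[
c_l(t)=\int_{\Omega_1}w_l\varphi_l\,dx,\qquad\zeta_l(t)=\int_{\partial\Omega_1}w_l\,dS .
\]
The quantity $\int_{\partial\Omega_1}z_t(t)\,dS$ is a linear functional of the initial state, bounded uniformly in $t$. Since $\varphi_l\rightharpoonup0$, the functions $\zeta_l'$ tend to zero pointwise and boundedly. Thus $\int_0^t|\zeta_l'|\to0$ and $\zeta_l(t)\to0$ for each $t$.

Green's formula gives $c_l''+\lambda_l^2c_l=-\lambda_l\nu_l\zeta_l$, with $c_l(0)=0$ and $c_l'(0)=1$. Hence, for fixed $t$,
\[
e^{\mp i\lambda_lt}(c_l'\pm i\lambda_lc_l)(t)=1-\nu_l\int_0^t\lambda_le^{\mp i\lambda_l\tau}\zeta_l(\tau)\,d\tau=1+o(1),
\]
where the last step is an integration by parts. So $|c_l'(t)|^2+\lambda_l^2|c_l(t)|^2\to1$. Since $\lambda_l^{-1}\int_{\Omega_1}\nabla w_l\cdot\nabla\varphi_l=\lambda_lc_l+\nu_l\zeta_l$, we obtain
\[
2E_{\rm mech}(t)\ge|c_l'(t)|^2+|\lambda_lc_l(t)+\nu_l\zeta_l(t)|^2\longrightarrow1=2E_{\rm mech}(0).
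\]
This is a contradiction once $Me^{-\sigma t}<1$.
\end{proof}

\begin{remark}
In particular, Theorem~\ref{main} fails for $b_0=0$ in this geometry, whatever $b_1$ and $d_1$ are. Under (H3), the mechanical energy does decay in an integrated sense. Since $mz_t=\eta-b_0F$, Lemma~\ref{diss} and Theorem~\ref{main} give $\int_t^\infty E_{\rm mech}(\tau)\,d\tau\le Ce^{-\sigma t}E(0)$ for initial states in $\mathcal D(\A)$.
\end{remark}

\section{Conclusions \& Future Work}

The feedback design of \cite{BO} is exponentially stabilizing in every dimension $d\ge2$, for all wave speeds and all finite Lipschitz partitions. This requires that every interface be actuated and that the outer boundary be damped away from a support as in (H2). The lower-order gain may be omitted, while the higher-order gain in general may not.

The proof of Theorem~\ref{freq} uses compactness and gives no explicit decay rate. A quantitative form of Lemma~\ref{cancel} would be useful for tuning the gains. The cancellation also relies on scalar stiffnesses, through the weights in $u_j=\alpha_ju$. Anisotropic bodies, elasticity systems and interfaces with their own tension are left open.

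\begin{thebibliography}{99}
\bibitem{BO} Z.~Brown and A.~\"O.~\"Ozer, ``Two strings with a dynamic interior mass: A feedback control design with guaranteed exponential decay,'' arXiv:2507.09558, 2025.
\bibitem{HZ} S.~Hansen and E.~Zuazua, ``Exact controllability and stabilization of a vibrating string with an interior point mass,'' \emph{SIAM J. Control Optim.}, vol.~33, 1995.
\bibitem{LiTa} W.~Littman and S.~W.~Taylor, ``Boundary feedback stabilization of a vibrating string with an interior point mass,'' in \emph{Nonlinear Problems in Mathematical Physics and Related Topics I}. Kluwer/Plenum, 2002.
\bibitem{MRC} \"O.~Morg\"ul, B.~P.~Rao, and F.~Conrad, ``On the stabilization of a cable with a tip mass,'' \emph{IEEE Trans. Automat. Control}, vol.~39, 1994.
\bibitem{Issa} I.~Issa (joint work with M.~Akil, A.~\"O.~\"Ozer, and C.~Pignotti), ``Dynamic stabilization of connected-strings system with dynamical interior mass: Unveiling the role of higher-order nodal damping,'' lecture slides, Calais, Sept. 2025.
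\bibitem{Lag} J.~Lagnese, ``Decay of solutions of wave equations in a bounded region with boundary dissipation,'' \emph{J. Differential Equations}, vol.~50, 1983.
\bibitem{KZ} V.~Komornik and E.~Zuazua, ``A direct method for the boundary stabilization of the wave equation,'' \emph{J. Math. Pures Appl.}, vol.~69, 1990.
\bibitem{LT} I.~Lasiecka and R.~Triggiani, ``Uniform stabilization of the wave equation with Dirichlet or Neumann feedback control without geometrical conditions,'' \emph{Appl. Math. Optim.}, vol.~25, 1992.
\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch, ``Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,'' \emph{SIAM J. Control Optim.}, vol.~30, 1992.
\bibitem{Mel} J.~M.~Melenk, \emph{On Generalized Finite Element Methods}, Ph.D. thesis, Univ. of Maryland, 1995.
\bibitem{CF} P.~Cummings and X.~Feng, ``Sharp regularity coefficient estimates for complex-valued acoustic and elastic Helmholtz equations,'' \emph{Math. Models Methods Appl. Sci.}, vol.~16, 2006.
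\bibitem{BSW} D.~Baskin, E.~A.~Spence, and J.~Wunsch, ``Sharp high-frequency estimates for the Helmholtz equation and applications to boundary integral equations,'' \emph{SIAM J. Math. Anal.}, vol.~48, 2016.
\bibitem{Sp} E.~A.~Spence, ``Wavenumber-explicit bounds in time-harmonic acoustic scattering,'' \emph{SIAM J. Math. Anal.}, vol.~46, 2014.
\bibitem{LW} W.~Liu and G.~Williams, ``The exponential stability of the problem of transmission of the wave equation,'' \emph{Bull. Austral. Math. Soc.}, vol.~57, 1998.
\bibitem{CV} F.~Cardoso and G.~Vodev, ``Boundary stabilization of transmission problems,'' \emph{J. Math. Phys.}, vol.~51, 2010.
\bibitem{PV} G.~Popov and G.~Vodev, ``Resonances near the real axis for transparent obstacles,'' \emph{Comm. Math. Phys.}, vol.~207, 1999.
\bibitem{EIMO} S.~Ervedoza, A.~Imba, A.~Mercado, and A.~Osses, ``Observability of wave and plate equations with rough coefficients and interfaces: A multiplier approach,'' arXiv:2608.00912, 2026.
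\bibitem{Nec} J.~Ne\v cas, \emph{Direct Methods in the Theory of Elliptic Equations}. Springer, 2012.
\bibitem{CD} M.~Costabel and M.~Dauge, ``Un r\'esultat de densit\'e pour les \'equations de Maxwell r\'egularis\'ees dans un domaine lipschitzien,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol.~327, 1998.
\bibitem{CMM} R.~R.~Coifman, A.~McIntosh, and Y.~Meyer, ``L'int\'egrale de Cauchy d\'efinit un op\'erateur born\'e sur $L^2$ pour les courbes lipschitziennes,'' \emph{Ann. of Math.}, vol.~116, 1982.
\bibitem{Ver} G.~Verchota, ``Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains,'' \emph{J. Funct. Anal.}, vol.~59, 1984.
\bibitem{LLT} I.~Lasiecka, J.-L.~Lions, and R.~Triggiani, ``Nonhomogeneous boundary value problems for second order hyperbolic operators,'' \emph{J. Math. Pures Appl.}, vol.~65, 1986.
\bibitem{AM} G.~Alberti and S.~M\"uller, ``A new approach to variational problems with multiple scales,'' \emph{Comm. Pure Appl. Math.}, vol.~54, 2001.
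\bibitem{Pr} J.~Pr\"uss, ``On the spectrum of $C_0$-semigroups,'' \emph{Trans. Amer. Math. Soc.}, vol.~284, 1984.
\bibitem{Hu} F.~L.~Huang, ``Characteristic conditions for exponential stability of linear dynamical systems in Hilbert spaces,'' \emph{Ann. Differential Equations}, vol.~1, 1985.
\end{thebibliography}
\end{document}
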